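# Nonconvex quasi-variational inequalities: hidden convexity of stable solution maps and a sharp smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the solution map of a quasi-variational inequality (QVI) with nonconvex feasible sets is stable under canonical perturbations. For continuous data and isolated solutions, stability holds if and only if the problem coincides locally with its convexification and an index condition is satisfied. The proof rests on a converse to Brouwer's invariance of domain. Isolatedness is automatic for stable semialgebraic problems. It is also automatic for Lipschitz-like solution maps when the operator is $C^1$ and the constraints are $C^2$ and satisfy the Mangasarian–Fromovitz condition. This gives necessary and sufficient conditions for robust Lipschitz stability, with no calmness assumption. The smoothness of the operator is optimal in the Hölder scale: for every $\alpha<1$, we construct Lipschitz stable problems with an $\alpha$-Hölder operator and smooth constraints whose convexification is unstable. Their solution maps can approximate any Lipschitz set-valued mapping.

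## 1 Introduction

Quasi-variational inequalities describe equilibria whose feasible set moves with the unknown. Their stability is usually studied through a generalized equation (GE) built from a normal cone; see, e.g., [3, 13, 18] and, for fixed sets, [7, 16, 21]. When the feasible set is nonconvex, the GE expresses only stationarity, whereas the QVI requires global minimality of a linear function.

Dutta, Lafhim, Zemkoho and Zhou [11] treated the global problem directly through a value function reformulation. Under a calmness assumption, they obtained sufficient conditions for the Lipschitz-like property. They also applied the reformulation to optimization problems with a QVI constraint; see also [5]. Their work raises a basic question: which nonconvex QVIs are stable, and is any of them stable for a reason that the convex theory cannot see?

Our first aim is to answer this question for stability that survives small perturbations of the data. We show that *stability forces convexity*. If solutions are isolated and persist under canonical perturbations, then every nearby solution of the convexified QVI solves the original one (Theorem 4.1). This requires no monotonicity, differentiability, constraint qualification or local uniqueness. For smooth data, we deduce a characterization of the Lipschitz-like property. Wherever it holds, the QVI, its convexification and its Karush–Kuhn–Tucker (KKT) system have locally the same solutions (Theorem 4.3).

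The closest precedents that we know concern minimization, where tilt stability is tied to local convexity properties [10, 23]. Those arguments exploit monotonicity, which a general QVI lacks. We replace it by a topological result: a locally closed subset of $\mathbb R^N$ that admits an open discrete map into $\mathbb R^N$ is open (Theorem 4.2). Its proof builds on the theorem of Černavskii and Väisälä [4, 26] and borrows the Baire category localization familiar from that theory.

Our second aim is to find where this rigidity ends. It fails as soon as the operator is only Hölder continuous, with any exponent below one, in sufficiently high dimension (Theorem 5.1). Open maps that raise dimension go back to Kolmogorov [15], and non-discrete uniform quotient maps appear in [2]. Our construction produces a Lipschitz inverse together with a nearly Lipschitz operator. It proceeds by corrections at successively finer scales, in the spirit of Nash [19].

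Sections 2 and 3 present the problems and the background tools. Section 4 characterizes stability, Section 5 contains the construction, and Section 6 draws the consequences for optimization.

## 2 Description of the problems

Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$, $\theta:\mathbb R^n\times\mathbb R^m\to\mathbb R^d$ and $K:\mathbb R^d\rightrightarrows\mathbb R^m$. Put $N:=n+m+d$. For a parameter $\pi=(x,p,b)\in\mathbb R^N$, consider the problem of finding $y$ such that
$$
y\in K(u),\qquad \langle f(x,y)-p,\ \varsigma-y\rangle\ge0\quad\forall\varsigma\in K(u),\qquad\text{where } u=\theta(x,y)+b. \tag{QVI}
$$
Its solution set is denoted by $S(\pi)$, and we call $p$ and $b$ the *canonical perturbations*.

The problem of [11] corresponds to $\theta(x,y)=(x,y)$ and $(p,b)=0$. For $d=0$, we have a variational inequality over a fixed set, and only the tilt $p$ remains. For $K(u)=\{\varsigma\mid g(\varsigma)\le u\}$, the vector $b$ is the usual right-hand side perturbation.

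Let $C(u)$ be the closed convex hull of $K(u)$, and let $P(u,w)$ be the Euclidean projection of $w$ onto $C(u)$. We assume throughout:

**(A)** The maps $f$, $\theta$ and $P$ are continuous, and $K$ has nonempty values and a closed graph.

The conditions on $K$ and $P$ hold for any fixed nonempty closed set, and for any Hausdorff continuous mapping with nonempty compact values. Local statements need (A) only near the point in question.

Replacing $K$ by $C$ gives the *convexified* solution map $S^{\rm co}$. A linear function has the same infimum on $K(u)$ and on $C(u)$, so
$$
S(\pi)=\{y\in S^{\rm co}(\pi)\mid y\in K(\theta(x,y)+b)\}. \tag{2.1}
$$
We fix $(\bar\pi,\bar y)\in\operatorname{gph}S$, with $\bar\pi=(\bar x,\bar p,\bar b)$, and write
$$
\bar u:=\theta(\bar x,\bar y)+\bar b,\qquad \bar v:=\bar p-f(\bar x,\bar y),\qquad \bar w:=\bar y+\bar v .
$$

Some results concern the following smooth setting.

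**(SM)** The maps $f$ and $\theta$ are $C^1$, and $K(u)=\{\varsigma\mid g(u,\varsigma)\le0\}$ with $g:\mathbb R^{d+m}\to\mathbb R^q$ of class $C^2$. The Mangasarian–Fromovitz constraint qualification (MFCQ) holds for $g(\bar u,\cdot)\le0$ at $\bar y$.

In this setting, put
$$
\mathcal G:=\{(u,y,v)\mid \exists\lambda\ge0:\ v=\nabla_\varsigma g(u,y)^\top\lambda,\ \ g(u,y)\le0,\ \ \lambda^\top g(u,y)=0\}.
$$
Let $S^{\rm kkt}(\pi)$ be the set of all $y$ with $(\theta(x,y)+b,\,y,\,p-f(x,y))\in\mathcal G$. By the MFCQ, near the reference point the multipliers are uniformly bounded and $\operatorname{gph}S\subset\operatorname{gph}S^{\rm kkt}$.

## 3 Basic concepts and background tools

### 3.1 Stability of set-valued mappings

The mapping $S$ is *inner semicontinuous* at $(\pi,y)\in\operatorname{gph}S$ if $\operatorname{dist}(y,S(\pi'))\to0$ as $\pi'\to\pi$. Around $(\bar\pi,\bar y)$, we say that $S$ is

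- *stable* if it is inner semicontinuous at all points of its graph in some neighborhood of $(\bar\pi,\bar y)$;
- *determinate* if $y$ is isolated in $S(\pi)$ for all $(\pi,y)\in\operatorname{gph}S$ in some neighborhood of $(\bar\pi,\bar y)$;
- *Lipschitz-like* if, for some $\kappa$, we have $\operatorname{dist}(y,S(\pi'))\le\kappa\|\pi-\pi'\|$ for all $\pi,\pi'$ near $\bar\pi$ and all $y\in S(\pi)$ near $\bar y$.

Stability means that the projection $(\pi,y)\mapsto\pi$ is an open map on a relative neighborhood of $(\bar\pi,\bar y)$ in the graph. Determinacy means that this projection is *discrete* there, that is, its fibers consist of isolated points. The two properties together do not imply local uniqueness, as $K=\mathbb C$ and $f(y)=y^2$ show.

Canonical perturbations arise even when only $x$ is of interest. Let $(\bar p,\bar b)=0$. For a vector $c$ and a matrix $E$, put
$$
S_{c,E}(x):=S\big(x,\ c+E(x-\bar x)\big).
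$$
This is the solution map after an affine function of $x$ has been added to $(-f,\theta)$. We call $S_{0,0}$ *robustly Lipschitz-like* around $(\bar x,\bar y)$ if, for some $\epsilon>0$, all $S_{c,E}$ with $\|c\|,\|E\|\le\epsilon$ satisfy the Lipschitz-like estimate with a common constant and common neighborhoods of $\bar x$ and $\bar y$.

**Proposition 3.1.** *If $n\ge1$, then $S_{0,0}$ is robustly Lipschitz-like around $(\bar x,\bar y)$ if and only if $S$ is Lipschitz-like around $(\bar\pi,\bar y)$.*

*Proof.* Sufficiency is immediate. Conversely, two parameters $(x,c)$ and $(x',c')$ near $(\bar x,0)$ lie on the graph of one admissible affine function whenever $\|c-c'\|\le\epsilon\|x-x'\|$. Any two nearby parameters are joined by two such steps, through the point $(x'+\epsilon^{-1}\|c-c'\|e,\ c)$ with $e$ a unit vector. If $\kappa$ is the common constant, a solution can therefore be followed with displacement at most $\kappa(\|x-x'\|+2\|c-c'\|/\epsilon)$. ∎

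Robustness is essential for what follows. With $K=\{0,1\}$ and $f\equiv0$, the map $S_{0,0}$ is constant, but the convexified solution set is $[0,1]$.

### 3.2 Known results

**(F1) Degree** [6, Chapter 1]. We use invariance of domain and the standard properties of the Brouwer degree, including its integral formula. For continuous $h$ and $e$, a bounded open set $U$, and $a\notin e(h(\partial U))$, the product formula reads
$$
\deg(e\circ h,U,a)=\sum_V\deg(h,U,V)\deg(e,V,a),
$$
where $V$ ranges over the bounded components of $\mathbb R^N\setminus h(\partial U)$. If $a$ is isolated in its fiber, the *index* of $h$ at $a$ is $\deg(h,B,h(a))$ for a small ball $B$ around $a$.

**(F2) Černavskii–Väisälä** [4, 26]; see also [20, Section I.4]. A continuous, open, discrete map from a connected open subset of $\mathbb R^N$ to $\mathbb R^N$ has nonzero indices, all of the same sign.

**(F3) Definable sets** [9]. For semialgebraic sets, and more generally for sets definable in an o-minimal structure, dimension does not increase under definable maps. If all nonempty fibers of a definable map have dimension $r$, its domain has dimension $r$ plus that of its image. Infinite definable sets have positive dimension. The finite members of a definable family have bounded cardinality.

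**(F4) Polyhedral GEs** [7, 8, 21]. Consider $0\in\Phi(\pi,z)+N_\Omega(z)$, with $\Phi\in C^1$ and $\Omega$ convex polyhedral. Strong regularity at a solution yields a single-valued Lipschitz localization of the solution map, for every $C^1$ parameterization. If $\nabla_\pi\Phi$ is surjective there, the Lipschitz-like property implies strong regularity.

**(F5) Whitney extension** [25, Chapter VI]. A continuous function on a compact set has a continuous extension that is smooth off the set and constant near the center of each Whitney cube. The extension is $\alpha$-Hölder if the function is. Every closed set is the zero set of a bounded nonnegative $C^\infty$ function.

**(F6) Lovász local lemma** [1]. Suppose that each of finitely many events has probability at most $\rho$ and is mutually independent of all but at most $D\geq 1$ of the others. If $4\rho D\le1$, then with positive probability none occurs.

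## 4 Hidden convexity and robust stability of solution maps

### 4.1 A characterization of stability

**Definition 4.1.** The *hidden convexity condition* (HCC) holds at $(\bar u,\bar w)$ if $P(u,w)\in K(u)$ for all $(u,w)$ near $(\bar u,\bar w)$.

The HCC is a property of the sets alone. It does not require $K(\bar u)$ to be convex near $\bar y$: a sphere satisfies it when $\bar v$ is a nonzero outward normal.

Following Robinson's normal map construction [22], define $H:\mathbb R^N\to\mathbb R^N$ and $\Gamma$ by
$$
H(x,u,w):=\big(x,\ f(x,y)+w-y,\ u-\theta(x,y)\big),\qquad \Gamma(x,u,w):=(H(x,u,w),\,y),
$$
where $y=P(u,w)$. Recall that $y=P(u,w)$ is equivalent to $w-y\in N_{C(u)}(y)$. Hence $\Gamma$ is a homeomorphism from $\mathbb R^N$ onto $\operatorname{gph}S^{\rm co}$, with inverse
$$
(x,p,b,y)\mapsto\big(x,\ \theta(x,y)+b,\ y+p-f(x,y)\big). \tag{4.1}
$$
By (2.1), $\Gamma^{-1}(\operatorname{gph}S)$ is the closed set $\{(x,u,w)\mid P(u,w)\in K(u)\}$. Thus *the HCC holds if and only if the graphs of $S$ and $S^{\rm co}$ coincide near $(\bar\pi,\bar y)$.*

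**Theorem 4.1.** *Let $S$ be determinate around $(\bar\pi,\bar y)$. Then $S$ is stable around this point if and only if*

1. *the HCC holds at $(\bar u,\bar w)$, and*
2. *the index of $H$ is nonzero at every point near $(\bar x,\bar u,\bar w)$.*

The main assertion is the necessity of the HCC. It follows from the next result.

**Theorem 4.2 (a converse to invariance of domain).** *Let $A\subset\mathbb R^N$ be locally closed, and let $h:A\to\mathbb R^N$ be continuous, open and discrete. Then $A$ is open.*

*Proof.* Suppose that $D:=A\setminus\operatorname{int}A$ is nonempty. It is locally compact, hence a Baire space.

*Step 1: localization.* Let $D_k$ be the set of those $a\in D$ for which no $a'\in A$ satisfies both $h(a')=h(a)$ and $0<\|a'-a\|<1/k$. By discreteness, these sets cover $D$.

Each $D_k$ is closed in $D$. Indeed, if $a$ has such a partner $a'$, then $h$ maps every neighborhood of $a'$ in $A$ onto a neighborhood of $h(a)$. All points near $a$ then have partners as well.

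By Baire's theorem, there are $k$, a point $a_0\in D$, and an open ball $O$ centered at $a_0$ of diameter less than $1/k$, such that $X:=A\cap\overline O$ is compact and $Z:=D\cap\overline O\subset D_k$. Consequently,
$$
X\cap h^{-1}(h(a))=\{a\}\qquad\text{for all }a\in Z. \tag{4.2}
$$
Choose an open ball $V$ centered at $h(a_0)$ whose closure misses $h(A\cap\partial O)$. Then $U:=X\cap h^{-1}(V)$ is open in $A$. Its image $h(U)=h(X)\cap V$ is open and closed in $V$, so $h(U)=V$.

By (4.2), $h$ maps $Z$ homeomorphically onto the compact set $Z':=h(Z)$. Since $Z$ has empty interior, so does $Z'$, by invariance of domain.

We next extend $(h|_Z)^{-1}$ to a continuous map $e:\mathbb R^N\to\mathbb R^N$ with $a_0\notin e(\partial V)$. Take an extension $e_0$ that is smooth off $Z'$, and a smooth function $\chi$ whose zero set is $Z'$. The image of $\partial V\setminus Z'$ under $(a_0-e_0)/\chi$ is a null set. For any vector $c$ outside it, $e:=e_0+\chi c$ avoids $a_0$ on $\partial V\setminus Z'$. It also avoids $a_0$ on $\partial V\cap Z'$, because $h(a_0)\notin\partial V$.

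Put $Y:=X\cap h^{-1}(\partial V)$. Fix an open ball $W\subset O$ around $a_0$ that misses the compact set $Y\cup e(\partial V)$.

*Step 2: one sheet over each component.* Let $V_i$ be the components of $V\setminus Z'$. The set $U\cap h^{-1}(V_i)$ is nonempty, open in $A$ and disjoint from $D$. It is therefore open in $\mathbb R^N$. Choose one of its components, $U_i$.

A component is relatively closed, so $h(\partial U_i)\subset\partial V_i$. Hence $h(U_i)$ is open and closed in $V_i$. Together with (4.2), this gives
$$
h(U_i)=V_i,\qquad h(\partial U_i)=\partial V_i,\qquad \partial U_i\subset Z\cup Y.
$$
By (F2), $d_i:=\deg(h,U_i,V_i)\ne0$. The product formula yields
$$
\deg(e\circ h,U_i,a)=d_i\deg(e,V_i,a)\qquad\text{for }a\in W\setminus Z. \tag{4.3}
$$

*Step 3: comparison with the identity.* We claim that, for all $a,a'\in W\setminus Z$,
$$
\deg(e\circ h,U_i,a)-\deg(e\circ h,U_i,a')=\mathbf 1_{U_i}(a)-\mathbf 1_{U_i}(a'). \tag{4.4}
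$$
Take smooth $N$-forms $\beta$ and $\beta'$ of integral one, supported in small closed balls in $W\setminus Z$ around $a$ and $a'$. Then $\beta-\beta'=d\omega$ for a smooth form $\omega$ with compact support in $W$.

Since $e\circ h$ is the identity on $Z$, we can approximate it uniformly on $X$ by a smooth map $\phi$ that is the identity near $Z$. Thus $\phi^*\omega=\omega$ near $Z$. If the approximation is close enough, both forms vanish near $Y$, by the choice of $W$. So $\phi^*\omega-\omega$ vanishes near $\partial U_i$, and its differential has integral zero over $U_i$. That is,
$$
\int_{U_i}\phi^*(\beta-\beta')=\int_{U_i}(\beta-\beta').
$$
For a sufficiently close approximation, the integral formula for the degree turns this into (4.4).

*Step 4: contradiction.* For $a\in W\setminus Z$, we have $a\notin e(Z')\cup e(\partial V)$. Therefore
$$
\sum_i\deg(e,V_i,a)=\deg(e,V,a),
$$
with finitely many nonzero terms. The right-hand side is constant on $W$. Dividing (4.4) by $d_i$, using (4.3) and summing, we obtain
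$$
\sum_i\frac{\mathbf 1_{U_i}(a)}{d_i}=\sum_i\frac{\mathbf 1_{U_i}(a')}{d_i}\qquad\text{for all }a,a'\in W\setminus Z. \tag{4.5}
$$
Since $a_0\notin\operatorname{int}A$, we can take $a'\in W\setminus A$, which makes the right-hand side zero.

On the other hand, some sequence in $V\setminus Z'$ converges to $h(a_0)$. Choose preimages of its terms in $\bigcup_iU_i$. They converge to $a_0$, by (4.2) and the compactness of $X$. Hence some $a\in W\setminus Z$ belongs to one of the pairwise disjoint sets $U_i$. The left-hand side of (4.5) is then $1/d_i\ne0$, a contradiction. ∎

*Proof of Theorem 4.1.* Let $S$ be stable and determinate in an open neighborhood $\mathcal U$ of $(\bar\pi,\bar y)$. The set $A:=\Gamma^{-1}(\mathcal U\cap\operatorname{gph}S)$ is locally closed, and $H|_A$ is open and discrete. By Theorem 4.2, $A$ is open, which gives the HCC. The index condition then follows from (F2).

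Conversely, under the HCC, $\Gamma$ parameterizes $\operatorname{gph}S$ locally, so $H$ is discrete near $(\bar x,\bar u,\bar w)$. Nonzero indices imply that $H$ is open there. Hence $S$ is stable. ∎

**Corollary 4.1.** *If $S$ is stable and determinate around every point of its graph, then every set $K(u)$ is convex.*

*Proof.* The set $\{(u,w)\mid P(u,w)\in K(u)\}$ is nonempty and closed, and it is open by Theorem 4.1. It is therefore the whole space, so $C(u)=K(u)$. ∎

### 4.2 Conditions ensuring determinacy

In the usual settings, determinacy need not be assumed. Case (ii) below is Kenderov's argument [14]. Case (iii) is a counterpart, for nonconvex QVIs, of Fusek's theorem on isolated zeros of metrically regular equations [12].

**Proposition 4.1.** *The mapping $S$ is determinate around $(\bar\pi,\bar y)$ in each of the following cases.*

(i) *$S$ is stable there, and $f$, $\theta$ and $\operatorname{gph}K$ are definable in an o-minimal structure.*

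(ii) *$S$ is stable there, $d=0$, and each $f(x,\cdot)$ is monotone.*

(iii) *$S$ is Lipschitz-like there, and (SM) holds.*

*Proof.* (i) By (4.1), $\operatorname{gph}S$ has dimension at most $N$. By (F3), there is an integer $\nu$ such that $S(\pi)$ has at most $\nu$ points for a dense set of $\pi$. If $S$ were inner semicontinuous at $\nu+1$ points with the same $\pi$, all nearby parameters would have more than $\nu$ solutions.

(ii) The mapping $S(x,\cdot)$ is monotone. Suppose that it is inner semicontinuous at $(p,y)$, and let $y'\in S(x,p)$. Choose $y_t\in S(x,p+t(y'-y))$ with $y_t\to y$ as $t\downarrow0$. Then $\langle y'-y,\ y_t-y'\rangle\ge0$, and in the limit $y'=y$.

(iii) Put $\ell:=d+m$. Consider $(z,v)\in\mathcal G$, with $z=(u,y)$, at which the MFCQ holds. We first show that the contingent cone of $\mathcal G$ at this point lies in a semialgebraic set of dimension at most $\ell$.

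Let $(z_k,v_k)\in\mathcal G$ and $t_k\downarrow0$ satisfy $(z_k-z,v_k-v)/t_k\to(z',v')$. After passing to a subsequence, the multipliers have a common support $J$ and converge to some $\lambda\in\mathbb R^J$. Write
$$
G:=\nabla g_J(z),\qquad M_\mu:=\sum_{j\in J}\mu_j\nabla^2g_j(z),
$$
and let $E:\mathbb R^\ell\to\mathbb R^m$ be the projection onto the $y$-coordinates. Expanding $g_J(z_k)=g_J(z)=0$ to first and second order gives
$$
Gz'=0,\qquad \langle z',M_\mu z'\rangle=0\quad\forall\mu\in\ker G^\top. \tag{4.6}
$$
Expanding the equation for $v_k$ gives
$$
EG^\top\lambda=v,\qquad v'\in EM_\lambda z'+\operatorname{rge}(EG^\top). \tag{4.7}
$$

We count the dimension of the semialgebraic set of pairs $(z',v')$ that satisfy (4.6) and (4.7) for some $\lambda$. Put
$$
s:=\operatorname{rank}G^\top-\operatorname{rank}(EG^\top),\qquad L(z'):=\operatorname{rge}G^\top+\{M_\mu z'\mid\mu\in\ker G^\top\},
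$$
and fix the value $r$ of $\dim L(z')$.

- The space $L(z')$ is spanned by the gradients of the equations (4.6). Hence $z'$ ranges over a set of dimension at most $\ell-r$.
- The solutions of $EG^\top\lambda=v$ have the form $\lambda_0+\mu$, where $\mu\in\ker G^\top$ and $\lambda_0$ ranges over an affine space of dimension $s$.
- For fixed $z'$ and $\lambda_0$, we have $v'\in EM_{\lambda_0}z'+EL(z')$. This affine space has dimension at most $r-s$, since $E$ annihilates an $s$-dimensional subspace of $\operatorname{rge}G^\top$.

The total is at most $\ell$, and there are finitely many choices of $J$ and $r$. This proves the claim.

The $C^1$ diffeomorphism $(x,u,y,v)\mapsto(x,\ v+f(x,y),\ u-\theta(x,y),\ y)$ maps $\mathbb R^n\times\mathcal G$ onto $\operatorname{gph}S^{\rm kkt}$. Thus, at any $(\pi,y)\in\operatorname{gph}S$ near the reference point, the contingent cone $\mathcal T$ of $\operatorname{gph}S$ lies in a semialgebraic set of dimension at most $N$.

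Suppose that $y$ is not isolated in $S(\pi)$. Take $y_k\in S(\pi)$ with $t_k:=\|y_k-y\|\downarrow0$ and $(y_k-y)/t_k\to e$. Given $\pi'\in\mathbb R^N$ and $\tau>0$, apply the Lipschitz-like estimate to $y_k$ and the parameter $\pi+t_k\pi'/\tau$. Rescaling by $\tau/t_k$ and passing to the limit, we find
$$
(\pi',y')\in\mathcal T\qquad\text{with}\qquad\|y'-\tau e\|\le\kappa\|\pi'\|.
$$
Since $\tau$ is arbitrary, the fiber of $\mathcal T$ over every $\pi'$ is unbounded. By (F3), any semialgebraic set containing $\mathcal T$ then has dimension at least $N+1$, a contradiction. ∎

### 4.3 Lipschitz stability

**Theorem 4.3.** *Under (SM), the following statements at the reference point are equivalent.*

(i) *$S$ is Lipschitz-like.*

(ii) *The HCC holds and $S^{\rm co}$ is Lipschitz-like.*

(iii) *The HCC holds and $S^{\rm kkt}$ is Lipschitz-like.*

*In this case, the three mappings have the same graph near $(\bar\pi,\bar y)$. In particular, they have the same coderivative and the same Lipschitz modulus there.*

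*Proof.* By Proposition 4.1(iii) and Theorem 4.1, statement (i) implies the HCC. It remains to show that the HCC makes the graphs of $S$ and $S^{\rm kkt}$ coincide locally.

Because the multipliers are bounded, there are $c>0$ and a neighborhood $\mathcal V$ of $(\bar u,\bar y,\bar v)$ with the following property. If $(u,y,v)$ and $(u,y',v')$ belong to $\mathcal G\cap\mathcal V$, and $\lambda$ is a multiplier for the first, then
$$
\langle v,y'-y\rangle\le\lambda^\top\big(g(u,y')-g(u,y)\big)+c\|y'-y\|^2\le c\|y'-y\|^2 .
$$
Adding the symmetric inequality gives $\langle v-v',y-y'\rangle\ge-2c\|y-y'\|^2$. Hence $\iota(u,y,v):=(u,y+\epsilon v)$ is injective on $\mathcal G\cap\mathcal V$ for $0<\epsilon<1/(2c)$.

Under the HCC, the continuous injection
$$
\jmath(u,w):=\big(u,\ P(u,w),\ w-P(u,w)\big)
$$
maps a neighborhood of $(\bar u,\bar w)$ into $\mathcal G\cap\mathcal V$. By invariance of domain, the image of this neighborhood under $\iota\circ\jmath$ is a neighborhood of $\iota(\bar u,\bar y,\bar v)$. Since $\iota$ is injective, every $(u,y,v)\in\mathcal G$ sufficiently close to $(\bar u,\bar y,\bar v)$ lies in the image of $\jmath$. For such a point, $y\in K(u)$ and $v\in N_{C(u)}(y)$, so $y$ solves the QVI. ∎

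Under the linear independence constraint qualification (LICQ), the criterion becomes explicit. Let $\bar\lambda$ be the multiplier, $I$ the set of active indices, and $I^+:=\{j\mid\bar\lambda_j>0\}$. With $u(y):=\theta(\bar x,y)+\bar b$, put
$$
\Phi(y,\lambda):=\big(f(\bar x,y)+\nabla_\varsigma g(u(y),y)^\top\lambda,\ \ -g(u(y),y)\big).
$$
Let $\Delta_J$ be the principal minor of $\nabla\Phi(\bar y,\bar\lambda)$ corresponding to the variables $(y,\lambda_J)$.

**Corollary 4.2.** *Assume (SM) and the LICQ for $g(\bar u,\cdot)\le0$ at $\bar y$. Then $S$ is Lipschitz-like around $(\bar\pi,\bar y)$ if and only if the HCC holds and the minors $\Delta_J$, for $I^+\subset J\subset I$, are nonzero and have the same sign. In this case, $S$ has a single-valued Lipschitz localization.*

*Proof.* The sign condition is Robinson's criterion [21, Theorem 3.1] for strong regularity of the KKT system. With the HCC, it gives the localization by (F4) and Theorem 4.3.

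Conversely, let $S$ be Lipschitz-like. Then the HCC holds and $S^{\rm kkt}$ is Lipschitz-like. Introduce a further parameter $r$ by replacing $g\le0$ with $g\le r$. The LICQ provides a local $C^2$ change of variables $y=Y(u,r,\xi)$ in which the first $|I|$ coordinates of $\xi$ are $g_I(u,y)-r_I$. The KKT conditions become
$$
0\in\big(u-\theta(x,Y)-b,\ \ \nabla_\xi Y^\top(f(x,Y)-p)\big)+N_\Omega(u,\xi),\qquad\Omega=\mathbb R^d\times\mathbb R_-^{|I|}\times\mathbb R^{m-|I|}.
$$
For $r=0$, the solution map of this GE is Lipschitz-like, and the derivative in $(p,b)$ is surjective. By (F4), the GE is strongly regular. So $y$ is locally a Lipschitz function of $(\pi,r)$, and by the LICQ the same is true of $\lambda$. The original KKT system has a surjective derivative in $(p,r)$. A second application of (F4) shows that it is strongly regular. ∎

**Remark 4.1.** Suppose in addition that $K$ is compact-valued and Hausdorff continuous, and that the strong second-order sufficient condition holds at $\bar y$ for maximizing $\langle\bar v,\cdot\rangle$ over $K(\bar u)$. Then the HCC says exactly that $\bar y$ is the only global maximizer.

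Indeed, if $\varsigma$ were another maximizer, the HCC would put an initial piece of the segment $[\bar y,\varsigma]$ in $K(\bar u)$, contradicting strict local optimality. Conversely, uniqueness persists for nearby $(u,v)$ by [21, Theorem 4.1] and compactness. The corresponding faces of $C(u)$ are then single points of $K(u)$.

The main implications of this section are summarized below.
$$
\left.\begin{array}{r}\text{Lipschitz-like and (SM)}\\ \text{stable and definable}\\ \text{stable and monotone, } d=0\end{array}\right\}
\ \overset{\text{Prop. 4.1}}{\Longrightarrow}\ \text{stable and determinate}
\ \overset{\text{Thm. 4.1}}{\Longrightarrow}\ \text{HCC}.
$$

## 5 Stability without convexity for Hölder operators

We now show that determinacy cannot be dropped from Theorem 4.1. The same construction shows that, in Theorem 4.3, the assumption $f\in C^1$ cannot be replaced by Hölder continuity with any exponent below one.

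In this section, $\|\cdot\|$ is the maximum norm and $Q:=[-1,1]^k$. A mapping $T:Q\rightrightarrows\mathbb R^k$ is called *$\kappa$-Lipschitz* if it has nonempty compact values and is $\kappa$-Lipschitz for the Hausdorff distance $d_H$.

**Theorem 5.1.** *Let $k\ge3$, $0<\alpha<1-2/k$ and $0<\varepsilon<1$, and let $T:Q\rightrightarrows\mathbb R^k$ be $1$-Lipschitz. Then there are*

- *a compact set $K\subset\mathbb R^{k+1}$, defined by $C^\infty$ inequalities that satisfy the LICQ everywhere,*
- *an $\alpha$-Hölder map $f:\mathbb R^{k+1}\to\mathbb R^{k+1}$, and*
- *a $(1+\varepsilon)$-Lipschitz mapping $T_*$ with $d_H(T_*(p),T(p))\le\varepsilon$ on $Q$, whose range lies in the interior of a cube $B$,*

*such that the solution map of the tilted variational inequality over $K$ satisfies*
$$
S(p,p_0)\cap(\operatorname{int}B\times\mathbb R)=T_*(p)\times\{0\}\qquad\text{for }p\in\operatorname{int}Q,\ p_0<1.
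$$
*In particular, $S$ is Lipschitz-like around each of these solutions. At each of them, the HCC fails and $S^{\rm co}$ is not stable.*

The idea is to make the values of $T$ pairwise disjoint, so that $T$ becomes the inverse of a function. One step of the construction moves the values onto a network of well separated segments, at almost no cost in the Lipschitz constant.

Let $\mathcal N(T;R,\epsilon)$ be the largest cardinality of an $\epsilon R$-separated subset of $\operatorname{gph}T$ whose second components lie in one ball of radius $R$. In the next lemma and its proof, the constants $c$ and $C$ depend only on $k$, and $C$ may change from line to line.

**Lemma 5.1.** *Let $k\ge3$. There is $c\in(0,1/2]$ with the following property. Let $T$ be $\kappa$-Lipschitz with $\kappa\le2$, let $0<R\le1$ and $0<\epsilon\le1/10$, and suppose that $\mathcal N(T;R,\epsilon)\le\mu$. Put*
$$
\delta:=c\,(\epsilon^{5k}/\mu)^{1/(k-2)}.
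$$
*Then there is a $(\kappa+7\epsilon)$-Lipschitz mapping $T'$ such that:*

(a) *$d_H(T'(p),T(p))\le5R$ for all $p\in Q$;*

(b) *if $a\in T'(p)$, $a'\in T'(p')$ and $\|a-a'\|\le2\delta R$, then $\|p-p'\|\le6R$;*

(c) *$\mathcal N(T';R',\epsilon')\le C\epsilon^{-2k}(\delta\epsilon')^{-k}$ whenever $0<R'\le\delta R$ and $0<\epsilon'\le1$;*

(d) *if $T(Q)$ lies in a ball of radius $\rho\ge1$, the $\delta R$-neighborhood of $T'(Q)$ has volume at most $C\rho^k\delta$.*

*Proof.* Put $\eta:=\epsilon R$, and note that $\delta\le\epsilon/2$. Let $\{(p_i,a_i)\}$ be a maximal $\eta$-separated subset of $\operatorname{gph}T$. Every point of the graph is at distance less than $\eta$ from one of these *vertices*. Call an ordered pair $(i,j)$, possibly with $i=j$, an *edge* if
$$
\|p_i-p_j\|\le2R,\qquad\|a_i-a_j\|\le\kappa R+\eta .
$$
Each vertex belongs to at most $C\epsilon^{-2k}$ edges.

*Step 1: separating the edges.* We choose points $z_i\in2\delta(R-\eta)\mathbb Z^k$ with $\|z_i-a_i\|\le\eta$ such that
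$$
\operatorname{dist}\big([z_i,z_j],[z_{i'},z_{j'}]\big)>3\delta R \tag{5.1}
$$
whenever the edges $(i,j)$ and $(i',j')$ have no common vertex.

Draw the $z_i$ independently and uniformly among the admissible lattice points. For each $i$, there are at least $(\epsilon/(2\delta))^k$ such points. All segments have length at most $3R$. So if (5.1) fails, then
$$
\|(1-s)z_i+sz_j-(1-t)z_{i'}-tz_{j'}\|\le9\delta R
$$
for some $s,t\in\delta\mathbb Z\cap[0,1]$. For fixed $s$ and $t$, one of $z_i,z_j$ has coefficient at least $1/2$. Given the other variables, it is confined to at most $C$ lattice points. Thus (5.1) fails with probability at most $C\delta^{k-2}\epsilon^{-k}$.

Failure is possible only if $\|a_i-a_{i'}\|\le7R$. Each of these bad events therefore shares a variable with at most $C\mu\epsilon^{-4k}$ others. Since $\delta^{k-2}\mu\epsilon^{-5k}=c^{k-2}$, (F6) provides the required points when $c$ is small.

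*Step 2: the new mapping.* Define
$$
\lambda(t):=\frac{\max\{t-\eta,0\}}{R-\eta},\qquad Q_j:=\{p\in Q\mid\|p-p_j\|\le R\}.
$$
Let $\omega(p)$ be obtained by applying the sawtooth $t\mapsto\operatorname{dist}(t,R\mathbb Z)$ to each coordinate of $p$. Then $\|\omega(p)\|\le R/2$. To each edge, associate the *sheet*
$$
\sigma_{ij}(p):=z_i+\lambda(\|p-p_j\|)(z_j-z_i)+\delta\omega(p),\qquad p\in Q_j .
$$
Its Lipschitz constant is at most
$$
\frac{\kappa+3\epsilon}{1-\epsilon}+\delta\le\kappa+7\epsilon=:\kappa'.
$$
Let $T'(p)$ be the set of values at $p$ of all sheets defined there. Then $T'$ has nonempty values and a compact graph.

Through each point $(p,\sigma_{ij}(p))$ of this graph passes a sheet defined on a neighborhood of $p$ in $Q$. This is clear if $\|p-p_j\|<R$. If $\|p-p_j\|=R$, then $\sigma_{ij}(p)=z_j+\delta\omega(p)$. Choose $a\in T(p)$ with $\|a-a_j\|\le\kappa R$, and a vertex $l$ at distance less than $\eta$ from $(p,a)$. Then $(j,l)$ is an edge, and $\sigma_{jl}=z_j+\delta\omega$ near $p$, as required.

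Now let $a\in T'(p)$ and $p'\in Q$. The set of $t\in[0,1]$ with
$$
\operatorname{dist}\big(a,\ T'(p+t(p'-p))\big)\le\kappa't\|p'-p\|
$$
is closed and contains $0$. By the preceding paragraph, its maximum cannot be less than $1$. Hence $T'$ is $\kappa'$-Lipschitz.

*Step 3: the estimates.* Every $a\in T(p)$ is within $2\eta+\delta R$ of some $\sigma_{jj}(p)$. Conversely, $\|\sigma_{ij}(p)-a_j\|\le3R$ and $\operatorname{dist}(a_j,T(p))\le2R$. This proves (a).

In (b), the two edges involved share a vertex, by (5.1). Both $p$ and $p'$ are within $3R$ of its first component, which proves (b).

For (c), fix a ball of radius $R'\le\delta R$. The edges whose sheets take a value in this ball pairwise share a vertex, so there are at most $C\epsilon^{-2k}$ of them.

Each sheet has at most $C$ affine pieces. On each piece, its derivative is a diagonal matrix with entries $\pm\delta$, possibly with $\pm(z_j-z_i)/(R-\eta)\in2\delta\mathbb Z^k$ added to one column. The determinant is therefore an odd multiple of $\delta^k$. It follows that the preimage under one sheet of the concentric ball of radius $2R'$ has volume at most $C(R'/\delta)^k$.

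Points on the graph of one sheet that are $\epsilon'R'$-separated have $(\epsilon'R'/3)$-separated first components. Consider the balls of radius $\epsilon'R'/6$ around these components. Their intersections with the box $Q_j$ have disjoint interiors and volume at least $(\epsilon'R'/6)^k$. If the second components lie in the fixed ball, these intersections lie in the preimage above. So each sheet contributes at most $C(\delta\epsilon')^{-k}$ points, which proves (c).

For (d), there are at most $C(\rho/R)^k\mu\epsilon^{-2k}$ edges. The $2\delta R$-neighborhood of each segment has volume at most $C\delta^{k-1}R^k$. The bound follows from $\mu\delta^{k-2}\le\epsilon^{5k}$. ∎

*Proof of Theorem 5.1.* Fix $\gamma$ with $k/(k-2)<\gamma<1/\alpha$. Choose first $\beta>0$ and then $s>0$ so small that $\tau:=(\beta+5ks)/(k-2)$ satisfies
$$
1+\tau<\gamma,\qquad\alpha\gamma(1+\tau)<1,\qquad k(2s+\gamma s+\tau)<\beta\gamma. \tag{5.2}
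$$
The last inequality is attainable because, at $s=0$, it reads $k/(k-2)<\gamma$. It also implies $ks<\beta$.

*Step 1: iteration.* Apply Lemma 5.1 once to $T$, with small $R$ and $\epsilon$. This gives a $(1+\varepsilon/2)$-Lipschitz mapping $T_0$ within $\varepsilon/2$ of $T$. For some constant $C_0$, it satisfies $\mathcal N(T_0;R',\epsilon')\le C_0(\epsilon')^{-k}$ for all small $R'$ and all $\epsilon'\le1$.

For a small $R_0>0$, put
$$
R_{\nu+1}:=R_\nu^\gamma,\qquad\epsilon_\nu:=R_\nu^s,\qquad\mu_\nu:=R_\nu^{-\beta},\qquad\delta_\nu:=cR_\nu^\tau .
$$
By (5.2), we can take $R_0$ so small that $C_0\epsilon_0^{-k}\le\mu_0$, $\sum_\nu7\epsilon_\nu\le\varepsilon/2$, $10R_0\le\varepsilon/2$, and, for all $\nu$,
$$
20R_{\nu+1}\le\delta_\nu R_\nu,\qquad C\epsilon_\nu^{-2k}(\delta_\nu\epsilon_{\nu+1})^{-k}\le\mu_{\nu+1}.
$$
We obtain $T_{\nu+1}$ from $T_\nu$ by Lemma 5.1 with $(R_\nu,\epsilon_\nu,\mu_\nu)$. Part (c) supplies the hypothesis for the next step.

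By (a), the mappings converge uniformly to a $(1+\varepsilon)$-Lipschitz mapping $T_*$ within $\varepsilon$ of $T$, and
$$
d_H(T_*(p),T_{\nu+1}(p))\le10R_{\nu+1}\le\delta_\nu R_\nu/2. \tag{5.3}
$$
By (d) and (5.3), the compact set $A:=T_*(Q)$ has measure zero.

*Step 2: the inverse is Hölder.* Let $a\in T_*(p)$ and $a'\in T_*(p')$. By (b) and (5.3),
$$
\|a-a'\|\le\delta_\nu R_\nu\quad\Longrightarrow\quad\|p-p'\|\le6R_\nu .
$$
In particular, $a=a'$ implies $p=p'$. Hence $T_*=h^{-1}$ for a function $h:A\to Q$.

If $\delta_{\nu+1}R_{\nu+1}<\|a-a'\|\le\delta_\nu R_\nu$, then $\|a-a'\|>cR_\nu^{\gamma(1+\tau)}$. By (5.2),
$$
\|h(a)-h(a')\|\le6R_\nu\le6c^{-\alpha}\|a-a'\|^\alpha .
$$
As $h$ is bounded, it is $\alpha$-Hölder on $A$. Extend it to $\mathbb R^k$ by (F5).

*Step 3: the variational inequality.* Let $B$ be a closed cube with $A\subset\operatorname{int}B$. Let $\chi:\mathbb R^k\to[0,1/2]$ be smooth, with zero set $A\cup(\mathbb R^k\setminus\operatorname{int}B)$. Define
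$$
K:=\{(\xi,t)\mid\xi\in B,\ \chi(\xi)\le t\le1\},\qquad f(\xi,t):=(h(\xi),1).
$$
The LICQ holds everywhere on $K$, and $\operatorname{co}K=B\times[0,1]$.

For $p_0<1$ and $\xi\in\operatorname{int}B$, we have $(\xi,t)\in S^{\rm co}(p,p_0)$ exactly when $t=0$ and $h(\xi)=p$. By (2.1), this point belongs to $S(p,p_0)$ exactly when, in addition, $\xi\in A$. This proves the formula for $S$.

The HCC fails because $A$ has empty interior. For the same reason, centers of Whitney cubes accumulate at every point of $A$. Near each such center $\xi$, the function $h$ is constant. So $S^{\rm co}$ is not inner semicontinuous at $((h(\xi),p_0),(\xi,0))$, and it is not stable around any of the stated solutions. ∎

By Theorem 4.1, these problems have non-isolated solutions arbitrarily close to each of the stated points of the graph.

## 6 Optimization problems with a stable QVI constraint

For a $C^1$ function $F$ and a closed set $X\subset\mathbb R^n$ with $n\ge1$, consider
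$$
\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad x\in X,\ \ y\in S_{0,0}(x). \tag{OPQVI}
$$
Replacing a nonconvex lower level by its stationarity conditions can lose the optimal solution, as Mirrlees showed [17]. Robust stability rules this out locally. Write $S^{\rm kkt}_{0,0}(x):=S^{\rm kkt}(x,0,0)$, and define $S^{\rm co}_{0,0}$ in the same way. Normal cones and coderivatives below are the limiting ones.

**Theorem 6.1.** *Assume (SM) with $(\bar p,\bar b)=0$, and let $S_{0,0}$ be robustly Lipschitz-like around a feasible point $(\bar x,\bar y)$. Then the feasible set of (OPQVI) is unchanged near this point when $S_{0,0}$ is replaced by $S^{\rm co}_{0,0}$ or by $S^{\rm kkt}_{0,0}$. The three problems therefore have the same local minimizers nearby. If $(\bar x,\bar y)$ is one of them, then*
$$
0\in\nabla_xF(\bar x,\bar y)+D^*S^{\rm kkt}_{0,0}(\bar x,\bar y)\big(\nabla_yF(\bar x,\bar y)\big)+N_X(\bar x).
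$$

*Proof.* The feasible sets coincide locally by Proposition 3.1 and Theorem 4.3. The Mordukhovich criterion [24, Theorem 9.40] gives $D^*S_{0,0}(\bar x,\bar y)(0)=\{0\}$. This ensures the qualification condition of the intersection rule [24, Theorem 6.42] for $\operatorname{gph}S_{0,0}$ and $X\times\mathbb R^m$. At a local minimizer, we thus have
$$
-\nabla F(\bar x,\bar y)\in N_{\operatorname{gph}S_{0,0}}(\bar x,\bar y)+N_X(\bar x)\times\{0\}.
$$
Since the graphs coincide locally, this is the stated inclusion. ∎

No partial calmness is required. Under the LICQ, Corollary 4.2 further reduces (OPQVI) locally to a Lipschitz program in $x$ alone.

## 7 Conclusion and final comments

For smooth or definable data, a robustly Lipschitz stable nonconvex QVI coincides locally with a convex one. For merely continuous data, the same conclusion holds whenever solutions are isolated and stable under canonical perturbations. In the smooth case, nonconvexity adds exactly one requirement to the Lipschitz stability of the KKT system, namely the HCC. For Hölder operators, there are Lipschitz stable problems whose stability is lost on convexification.

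Two limits should be stated. First, the rigidity results concern robust stability, whereas the sufficient conditions in [11] are formulated for a single parameterization. Second, without determinacy or definability, we have not decided whether the Lipschitz-like property implies the HCC when the operator is only Lipschitz or the constraints are only $C^1$. The Lipschitz case is related to the question, raised in [2], of whether Lipschitz quotient maps of $\mathbb R^N$ onto itself are discrete.
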